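# Boosting Oblique Stumps: Nearly Tight Size Bounds for Decision Diagrams and Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The boosting scheme of Mitsuboshi, Hatano and Takimoto calls a base learner that averages margin vectors over the whole hypothesis class. One call costs the size of a non-deterministic ZDD (NZDD) for the class, which is $O(dm)$ for decision stumps on $m$ examples with $d$ features. We determine how far this extends to oblique stumps, that is, linear threshold functions of $k$ features.

For fixed $k$, we construct an NZDD of size $O((dm)^k)$. Our main result is an unconditional lower bound. Let $\mu=\min\{m,1/\epsilon\}$ exceed a fixed polynomial in $k\ln(d\mu)$, and let the capping parameter be $\nu\le 0.9m$. Then there is a sample on which every NZDD that preserves the maximum edge within $\epsilon$, for all capped distributions, has at least $(d\mu/\mathrm{poly}(k\ln(d\mu)))^k$ edges. The same bound holds for the size of every linear or semidefinite program with this property.

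For fixed $k$, the bound is tight up to polylogarithmic factors when $\epsilon\le 1/m$ or $\nu=\Theta(m)$. In these regimes, even a semidefinite program cannot be much smaller, in the worst case, than a plain list of hypotheses.

## 1. Introduction

The dual of the $\ell_1$-norm regularized soft margin problem is a linear program (LP) with one constraint per hypothesis. LPBoost [2] generates these constraints one at a time. Mitsuboshi, Hatano and Takimoto [14] instead replace them by a soft maximum and apply the Frank-Wolfe algorithm. Their iteration bound is only logarithmic in the number of hypotheses. The main cost lies in the base learner, which computes a gradient by dynamic programming over an NZDD [5].

They give an NZDD of size $O(dm)$ for decision stumps and recommend designing specialized diagrams for other classes. A natural next class is that of stumps combining $k$ features linearly. It induces $O((dm)^k)$ labelings of the sample. This count alone does not exclude a small diagram: the $\Theta(m^k)$ sets of at most $k$ examples have an NZDD of size $O(km)$.

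This paper shows that oblique stumps admit no such compression in the worst case. The bound holds even if the diagram is approximate, repeats hypotheses, or contains labelings outside the class. It also survives replacing the diagram by an arbitrary semidefinite program (SDP). For $k=1$, it shows that the construction of [14] is nearly optimal among all these representations. Table 1 summarizes the bounds.

Table 1: Size of a representation of the maximum edge, for fixed $k$. The lower bound is for a worst-case sample. It assumes $\nu\le0.9m$ and $\mu=\min\{m,1/\epsilon\}\ge\mathrm{polylog}(d\mu)$.

| | Mitsuboshi et al. [14] | Theorem 3.2(a) | Theorem 3.2(b) | Theorem 3.1 |
|---|---|---|---|---|
| Features per stump | $1$ | $k$ | $k$ | $k$ |
| Representation | NZDD | NZDD | NZDD | NZDD, LP or SDP |
| Error | $0$ | $0$ | $\epsilon$ | $\epsilon\ge0$ |
| Size | $O(dm)$ | $O((dm)^k)$ | $O((dm/(\nu\epsilon))^k)$ edges | $\ge(d\mu)^k/\mathrm{polylog}(d\mu)$ |

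Kurokawa et al. [10] use NZDDs to build small extended formulations, and we use this connection in the opposite direction. Munteanu, Omlor and Phillips [15] derive running time lower bounds for finding a best halfspace from conjectures such as the hardness of affine degeneracy testing. Unconditional bounds for degeneracy testing are known in the sidedness query model [3]. Those results concern computation from scratch, whereas we bound the size of a representation built with unlimited preprocessing. We know of no earlier bound with the exponent $k$ for this question, even for exact NZDDs.

Our proof uses the factorization method [4, 7, 18], with a shifted slack matrix to handle approximation as in [1]. Its core adapts the low-degree argument of Lee, Raghavendra and Steurer [12]. They study a matrix whose rows are all the subsets of a given size, and their bound is about the fourth root of the number of rows. We keep only an expanding family of rows and obtain a bound nearly linear in their number.

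Using nearly disjoint or expanding sets in this way goes back to Nisan and Wigderson [16] and Razborov [17]. For LPs, Kwan, Sauermann and Zhao [11] construct other low-dimensional polytopes whose extension complexity is nearly their number of vertices. Our encoding of integer sums by points on parallel lines follows Gajentaan and Overmars [6].

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$ and $\Delta_{m,\nu}=\{\boldsymbol q\in[0,1/\nu]^m\mid\|\boldsymbol q\|_1=1\}$. We write $A\succeq0$ if $A$ is positive semidefinite, and $\|A\|$ for the Frobenius norm. The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M(i,j)=\mathrm{Tr}(A_iB_j)$ for some $r\times r$ matrices $A_i,B_j\succeq0$.

**Oblique stumps.** A halfspace $(\boldsymbol w,\theta)\in\mathbb R^d\times\mathbb R$ predicts $+1$ on $\boldsymbol x$ if $\boldsymbol w\cdot\boldsymbol x\le\theta$, and $-1$ otherwise. Let $H_k$ be the class of halfspaces for which $\boldsymbol w$ has at most $k$ nonzero entries. Thus $H_1$ is the class of decision stumps, and $H_d$ contains all halfspaces.

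**Soft margin optimization.** For a sample $S=((\boldsymbol x_i,y_i))_{i=1}^m$, the margin vector of $h$ is $\boldsymbol u^h=(y_ih(\boldsymbol x_i))_{i=1}^m$. The dual of the soft margin problem minimizes the *maximum edge*

$$J(\boldsymbol q)=\max_{h\in H_k}\boldsymbol q\cdot\boldsymbol u^h$$

over $\boldsymbol q\in\Delta_{m,\nu}$.

**NZDD.** An NZDD $G$ is a directed acyclic graph with one root and one leaf. Each edge $e\in E$ carries a set $\psi(e)\subseteq[m]$, and the sets along any path are disjoint. A root-to-leaf path $\pi$ represents the vector $\boldsymbol u^\pi\in\{-1,+1\}^m$ that equals $+1$ exactly on $\bigcup_{e\in\pi}\psi(e)$. The *size* of $G$ is $|E|+\sum_e|\psi(e)|$. We count unlabeled edges because the base learner visits them too.

## 3. Size of the base learner

### 3.1. Formulation

Let $J_G(\boldsymbol q)=\max_\pi\boldsymbol q\cdot\boldsymbol u^\pi$. Run on $G$, the scheme of [14] minimizes $\frac1\eta\ln\sum_\pi e^{\eta\boldsymbol q\cdot\boldsymbol u^\pi}$, with $\eta$ large enough that this function is uniformly close to $J_G$. Its analysis needs this function to be uniformly close to $J$. We therefore call $G$ *$\epsilon$-accurate* if $|J_G-J|\le\epsilon$ on $\Delta_{m,\nu}$. An NZDD that represents exactly the margin vectors of $H_k$ is $0$-accurate.

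Our lower bound applies to a wider family of representations.

**Definition 3.1** *Let $\mathcal L$ be an affine map to symmetric $r\times r$ matrices. Its domain is an affine space of triples $(\boldsymbol q,\gamma,\boldsymbol\xi)$, where $\boldsymbol q\in\mathbb R^m$, $\gamma\in\mathbb R$, and $\boldsymbol\xi$ has any finite dimension. A triple is feasible if $\mathcal L(\boldsymbol q,\gamma,\boldsymbol\xi)\succeq0$. We call $\mathcal L$ an $\epsilon$-formulation of size $r$ if, for every $\boldsymbol q\in\Delta_{m,\nu}$,*

1. *every feasible $(\boldsymbol q,\gamma,\boldsymbol\xi)$ satisfies $\gamma\ge J(\boldsymbol q)-\epsilon$, and*
2. *some feasible $(\boldsymbol q,\gamma,\boldsymbol\xi)$ satisfies $\gamma\le J(\boldsymbol q)+\epsilon$.*

The map may depend arbitrarily on $S$, $\nu$ and $\epsilon$. An LP with $r$ inequalities is the case where $\mathcal L$ is diagonal.

**Lemma 3.1** *An $\epsilon$-accurate NZDD gives an $\epsilon$-formulation of size $|E|$.*

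Indeed, take one variable per node and set $\xi_{\rm root}=-1$ and $\xi_{\rm leaf}=\gamma$. For each edge $e=(v,v')$, require $\xi_{v'}\ge\xi_v+2\sum_{i\in\psi(e)}q_i$. The least feasible $\gamma$ is $J_G(\boldsymbol q)$. In the same way, Definition 3.1 covers any dynamic program that applies sums and maxima to affine functions of $\boldsymbol q$.

### 3.2. Main results

**Theorem 3.1** *There is an absolute constant $b$ with the following property. Let $1\le k\le d$, $1\le\nu\le0.9m$ and $0\le\epsilon\le1$. Put $\mu=\min\{m,1/\epsilon\}$, where $1/0=\infty$, and $\Lambda=k\ln(8d\mu)$. If $\mu\ge\Lambda^b$, then there is a sample of $m$ examples in $\mathbb R^d$ on which every $\epsilon$-formulation for $H_k$ has size at least*

$$\left(\frac{d\mu}{\Lambda^b}\right)^k.$$

*In particular, every $\epsilon$-accurate NZDD for this sample has at least this many edges.*

Here $k$ need not be constant. For fixed $k$, the bound has the following counterpart, proved in Appendix B.

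**Theorem 3.2** *Fix $k$. Every sample of $m$ examples in $\mathbb R^d$, $d\ge k$, has*

*(a) an NZDD of size $O((dm)^k)$ whose paths represent the margin vectors of $H_k$, each exactly once;*

*(b) for $0<\epsilon\le1$, an $\epsilon$-accurate NZDD with $O((dm/(\nu\epsilon))^k)$ edges.*

**Corollary 3.1** *Fix $k$ and assume the conditions of Theorem 3.1. If $\epsilon\le1/m$ or $\nu=\Theta(m)$, then the worst-case size of a smallest $\epsilon$-formulation is $(d\mu)^k$, up to a factor $\mathrm{polylog}(d\mu)$. The same holds for the number of edges of a smallest $\epsilon$-accurate NZDD.*

This includes exact diagrams, as well as the capping ratio $\nu=0.8m$ used in the experiments of [14].

## 4. Construction of the hard sample

We first find a matrix whose psd rank is nearly its number of rows. We then index its rows by residues of integers. Finally, we build a sample on which halfspaces compute those residues. The proofs are in Appendix A.

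### 4.1. A matrix of nearly full psd rank

For an odd integer $\ell\ge3$, let

$$f(y)=(y-\ell/2)^2-1/4.$$

This function is nonnegative at every integer. We use Grigoriev's knapsack lower bound in the following form, where $|z|$ is the number of ones in $z$.

**Theorem 4.1 (Grigoriev [8]; Lee et al. [12, Section 5])** *There is a function $D:\{0,1\}^\ell\to[-\ell^{3/2},\ell^{3/2}]$ such that, for uniform $z$, we have $E[D(z)]=1$, $E[D(z)f(|z|)]=-1/4$, and $E[D(z)g(z)^2]\ge0$ for every polynomial $g$ of degree at most $\ell/2$.*

**Theorem 4.2** *Let $(\Omega_\kappa)$ be an indexed family of $N_0$ subsets of a finite set $\Omega$, each of size $\ell$. Let $t\ge8\ell^4\ln(2N_0)$ be an integer. Suppose that any $4t$ members of the family together cover at least $3t\ell$ elements. Then, for $0\le\delta\le1/8$, the matrix*

$$M(\kappa,z)=f(|z\cap\Omega_\kappa|)+\delta,\qquad z\subseteq\Omega,\tag{1}$$

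*has psd rank at least $N_0/(2^{11}\ell^8t)$.*

### 4.2. Expanding sets from residues

From now on, assume the conditions of Theorem 3.1. Let $\ell$ be the least odd integer with $\ell\ge140\Lambda$, and put

$$t=\ell^5,\qquad L=16t\ell,\qquad n=\lfloor\mu/L^9\rfloor,\qquad N=(\lfloor d/k\rfloor\, n)^k.$$

Since $\Lambda\ge2$, we can choose the absolute constant $b$ so that $L^{20}\le\Lambda^b$. Then

$$N\ge n\ge L^{11},\qquad \ln N\le\ell/140,\qquad 300k\le L.\tag{2}$$

The letters $p,p'$ range over the first $L$ primes, all of which are at most $L^2$. A *cell* is a pair $(p,\rho)$ with $0\le\rho<p$. For an integer $\kappa$, let $T_\kappa$ be the set of the $L$ cells $(p,\kappa\bmod p)$. Restricting to a random subset of the cells turns these sets into the family we need.

**Lemma 4.1** *Let $\mathcal K\subseteq[2^\ell]$ have $N$ elements. There are a set $\Omega$ of cells and a subset $\mathcal K_0\subseteq\mathcal K$ with $|\mathcal K_0|\ge N/(2L)$ such that the sets $\Omega_\kappa=T_\kappa\cap\Omega$, $\kappa\in\mathcal K_0$, satisfy the assumptions of Theorem 4.2.*

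### 4.3. The sample

**Hypotheses and their keys.** Fix disjoint groups $I_1,\dots,I_k\subseteq[d]$ of $\lfloor d/k\rfloor$ features each. Consider the $N$ members of $H_k$ given by

$$\boldsymbol w=\boldsymbol e_{j_1}+\sum_{i=2}^ka_i\boldsymbol e_{j_i},\qquad\theta=a_1,\qquad j_i\in I_i,\ a_i\in[n].\tag{3}$$

Choose $\boldsymbol C\in[N^2]^d$ so that their *keys* $\kappa=\theta+\boldsymbol w\cdot\boldsymbol C$ are distinct. Such a vector exists, because for uniform $\boldsymbol C$ each of the $\binom N2$ pairs collides with probability at most $N^{-2}$. The keys are positive integers of size at most $2kN^3\le2^\ell$.

Let $\mathcal K$ be the set of keys, and write $h_\kappa$ for the hypothesis with key $\kappa$. Take $\Omega$ and $\mathcal K_0$ from Lemma 4.1.

**Lines.** Let $\boldsymbol 1_{I_1}$ be the indicator vector of $I_1$. Each $\boldsymbol c\in\mathbb Z^d$ defines a line $\boldsymbol x_{\boldsymbol c}(s)=s\boldsymbol 1_{I_1}-\boldsymbol c$. A halfspace with $\boldsymbol w\cdot\boldsymbol 1_{I_1}=1$ predicts $+1$ on $\boldsymbol x_{\boldsymbol c}(s)$ exactly when

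$$s\le\tau(\boldsymbol c):=\theta+\boldsymbol w\cdot\boldsymbol c.$$

Let $\mathcal C$ be the following list, taken over all $p$ and all ordered pairs $(p,p')$, including $p=p'$:

$$\boldsymbol 0,\qquad\boldsymbol c_p=\boldsymbol C\bmod p,\qquad\boldsymbol c_{p,p'}=\boldsymbol C\bmod pp',\qquad\boldsymbol c^*_{p,p'}=(\boldsymbol c_{p,p'}-\boldsymbol c_p)/p.$$

Equal vectors count as separate members of the list. There are at most $3L^2$ members, and their entries are integers in $[0,L^4)$. The line $\boldsymbol c_{p,p'}$ reads two residues of a key at once. The lines $\boldsymbol c^*_{p,p'}$ will force these readings to be consistent, even for halfspaces that are not of the form (3).

**Examples.** Let $R=2knL^4$ and $\zeta=1/(8L^2)$. For each $\boldsymbol c\in\mathcal C$ and $s\in[R]$, take the pair

$$(\boldsymbol x_{\boldsymbol c}(s-\zeta),+1),\qquad(\boldsymbol x_{\boldsymbol c}(s+\zeta),-1).$$

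This gives $m_0=2|\mathcal C|R\le12knL^6\le m/20$ examples. The sample $S$ consists of $\lfloor m/m_0\rfloor$ copies of each, padded with arbitrary examples to size $m$.

**Lemma 4.2** *Let $Z=3L^2|\mathcal C|R\le18knL^8$. For each $z\subseteq\Omega$, there are $\boldsymbol q_z\in\Delta_{m,\nu}$ and $\beta_z\in\mathbb R$ with the following properties.*

1. *Every halfspace $h$ satisfies $\boldsymbol q_z\cdot\boldsymbol u^h\le\beta_z$.*
2. *Every $\kappa\in\mathcal K_0$ satisfies $\boldsymbol q_z\cdot\boldsymbol u^{h_\kappa}=\beta_z-f(|z\cap\Omega_\kappa|)/Z$.*
3. *All the $\boldsymbol q_z$ lie in one subset of $\Delta_{m,\nu}$ described by linear equations and at most $6L^6$ linear inequalities.*

Thus (1) is, up to scaling and a shift, a slack matrix of the margin vectors. Appendix A.4 deduces Theorem 3.1 from this by duality.

## 5. Discussion

Theorem 3.1 bounds the size of representations that are accurate on the whole capped simplex. It does not bound the running time of arbitrary boosting algorithms. The constant $b$ in our proof is large, so the result is asymptotic. The hard sample has collinear and repeated examples, and we do not know whether random samples are equally hard. Our upper and lower bounds also leave a gap when both $\nu\ll m$ and $\epsilon\gg1/m$.

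## Appendix A. Proofs of the lower bound

### A.1. Proof of Theorem 4.2

Suppose that $M(\kappa,z)=\mathrm{Tr}(A_\kappa B_z)$ with $r\times r$ matrices $A_\kappa,B_z\succeq0$. We may assume $r\le N_0$. We identify $z$ with its indicator vector, and all expectations are over uniform $z$.

**Normalization.** Restrict all matrices to the range of $\sum_\kappa A_\kappa$, which can only decrease $r$. After a change of basis, we have $\frac1{N_0}\sum_\kappa A_\kappa=I$. It follows that

$$\mathrm{Tr}B_z=\frac1{N_0}\sum_\kappa M(\kappa,z)\le\ell^2/4.$$

Call $\kappa$ *good* if $\mathrm{Tr}A_\kappa\le2r$. By Markov's inequality, at least half of the indices are good. With $D$ from Theorem 4.1, put

$$D_\kappa(z)=\ell^{-2}D(z|_{\Omega_\kappa}),\qquad Q(z)=\frac1{N_0}\sum_{\kappa\text{ good}}D_\kappa(z)A_\kappa.$$

Since $|D_\kappa|\le1$, we have $-I\preceq Q(z)\preceq I$. Theorem 4.1 also gives

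$$E\,\mathrm{Tr}(Q(z)B_z)\le\frac{\delta-1/4}{2\ell^2}\le-\frac1{16\ell^2}.$$

Let $\lambda(z)=\max\{0,-\lambda_{\min}(Q(z))\}$. Then $\mathrm{Tr}(Q(z)B_z)\ge-\lambda(z)\ell^2/4$. Hence $E\lambda\ge4\sigma$, where $\sigma=1/(16\ell^4)$.

**A low-degree witness.** Let $P=(I-Q)^t$ and $\phi_j=E\,\mathrm{Tr}\big((I-Q)^j\big)$. For every $z$, we have $\mathrm{Tr}\big((I-Q)^{2t}\big)\ge(1+\lambda)^{2t}-1$. Jensen's inequality and $8\sigma t\ge1$ therefore give

$$\phi_{2t}\ge(1+4\sigma)^{2t}-1\ge\tfrac12(1+4\sigma)^{2t}.$$

The number $\phi_j/r$ is the $j$-th moment of a nonnegative random variable, namely a uniformly chosen eigenvalue of $I-Q(z)$. By the power mean inequality and $\ln(2r)\le2\sigma t$,

$$\frac{\phi_{2t+1}}{\phi_{2t}}\ge\left(\frac{\phi_{2t}}r\right)^{1/(2t)}\ge(1+4\sigma)(1-\sigma)\ge1+2\sigma.$$

Consequently,

$$E\,\mathrm{Tr}(QP^2)=\phi_{2t}-\phi_{2t+1}\le-2\sigma\phi_{2t}.\tag{4}$$

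**Use of expansion.** The entries of $Q$ have degree at most $\ell$ in $z$. Thus $P$ has a Fourier expansion

$$P(z)=\sum_{\alpha\subseteq\Omega,\ |\alpha|\le t\ell}\hat P_\alpha(-1)^{|\alpha\cap z|},\qquad\sum_\alpha\|\hat P_\alpha\|^2=\phi_{2t}.$$

Call $\alpha$ *heavy for $\kappa$* if $|\alpha\cap\Omega_\kappa|>\ell/2$. A set $\alpha$ with $|\alpha|\le t\ell$ is heavy for fewer than $4t$ indices. Otherwise, some $4t$ members of the family would cover fewer than $t\ell+4t\cdot\ell/2=3t\ell$ elements.

For good $\kappa$, write $A_\kappa^{1/2}P=U_\kappa+V_\kappa$, where $V_\kappa$ collects the Fourier terms that are heavy for $\kappa$. Since $A_\kappa\preceq2rI$, Parseval's identity gives

$$\frac1{N_0}\sum_{\kappa\text{ good}}E\|V_\kappa\|^2\le\frac{8rt}{N_0}\phi_{2t}.\tag{5}$$

The normalization gives

$$\frac1{N_0}\sum_{\kappa\text{ good}}E\|U_\kappa+V_\kappa\|^2\le\phi_{2t}.\tag{6}$$

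Once the coordinates outside $\Omega_\kappa$ are fixed, every entry of $U_\kappa$ has degree at most $\ell/2$. Hence $E[D_\kappa\|U_\kappa\|^2]\ge0$ by Theorem 4.1.

The functions $U_\kappa$ and $V_\kappa$ have disjoint Fourier supports, so $E\|2U_\kappa+V_\kappa\|^2\le4E\|U_\kappa+V_\kappa\|^2$. Using $\|U+V\|^2=\|U\|^2+\langle V,2U+V\rangle$, the bound $|D_\kappa|\le1$, and the Cauchy-Schwarz inequality, we get

$$E\big[D_\kappa\|U_\kappa+V_\kappa\|^2\big]\ge-2\sqrt{E\|V_\kappa\|^2\;E\|U_\kappa+V_\kappa\|^2}.$$

Sum over the good indices and apply Cauchy-Schwarz again, together with (5) and (6). This yields

$$E\,\mathrm{Tr}(QP^2)=\frac1{N_0}\sum_{\kappa\text{ good}}E\big[D_\kappa\|U_\kappa+V_\kappa\|^2\big]\ge-2\sqrt{\frac{8rt}{N_0}}\;\phi_{2t}.$$

Comparison with (4) gives $r\ge\sigma^2N_0/(8t)=N_0/(2^{11}\ell^8t)$. ∎

### A.2. Proof of Lemma 4.1

The difference of two distinct elements of $\mathcal K$ has at most $\ell$ prime factors. Hence $|T_\kappa\cap T_{\kappa'}|\le\ell$ for $\kappa\ne\kappa'$. Any $4t$ of the sets $T_\kappa$ therefore cover at least $4tL-8t^2\ell=3.5\,tL$ cells.

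Put each cell into $\Omega$ independently with probability $\ell/L$. For $4t$ fixed indices, the number of selected cells that they cover is binomial with mean at least $3.5\,t\ell$. By the Chernoff bound with relative deviation $1/7$, this number is below $3t\ell$ with probability at most $e^{-t\ell/28}$.

Let $\mathcal E$ be the event that every choice of $4t$ indices covers at least $3t\ell$ selected cells. By (2),

$$\Pr[\mathcal E\text{ fails}]\le N^{4t}e^{-t\ell/28}\le e^{-t\ell/140}\le e^{-t}\le\frac1{4L}.$$

Let $\mathcal K_0=\{\kappa\in\mathcal K:|\Omega_\kappa|=\ell\}$. The binomial distribution with parameters $L$ and $\ell/L$ has mode $\ell$. So each $\kappa$ belongs to $\mathcal K_0$ with probability at least $1/(L+1)$, and

$$E\big[|\mathcal K_0|\cdot\mathbb I_{[\mathcal E]}\big]\ge\frac N{L+1}-\frac N{4L}\ge\frac N{2L}.$$

Some outcome therefore satisfies both $\mathcal E$ and $|\mathcal K_0|\ge N/(2L)$. Finally, (2) implies $t=\ell^5\ge8\ell^4\ln(2N)$. ∎

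### A.3. Proof of Lemma 4.2

**The distribution.** Fix $z\subseteq\Omega$. For an integer $s$, let $z_p(s)=1$ if $(p,s\bmod p)\in z$, and $z_p(s)=0$ otherwise. We attach a function to each member of $\mathcal C$:

$$F_{\boldsymbol 0}(s)=\frac{\ell^2-1}4,\quad F_{\boldsymbol c_p}(s)=-\ell z_p(s),\quad F_{\boldsymbol c_{p,p'}}(s)=z_p(s)z_{p'}(s),\quad F_{\boldsymbol c^*_{p,p'}}(s)=0.$$

These satisfy $|F_{\boldsymbol c}|\le L$ and $\sum_{\boldsymbol c}\max_s|F_{\boldsymbol c}(s)|\le2L^2$. Let $\bar F$ be the average of $F_{\boldsymbol c}(s)$ over $\mathcal C\times[R]$, and put

$$\Gamma=3L^2+\bar F,\qquad W_{\boldsymbol c}(s)=\Gamma-F_{\boldsymbol c}(s),\qquad\beta_z=|\mathcal C|\,\Gamma/Z.$$

Then $\Gamma\ge2L^2$. The numbers $W_{\boldsymbol c}(s)$ sum to $Z$, and each is within one percent of $3L^2$.

The distribution $\boldsymbol q_z$ gives mass $W_{\boldsymbol c}(s)/(2Z)$ to each of the two examples in the pair $(\boldsymbol c,s)$, divided equally among its copies. Padding examples get mass zero. Each coordinate of $\boldsymbol q_z$ is at most

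$$\frac{1.01}{m_0\lfloor m/m_0\rfloor}\le\frac{1.01}{0.95\,m}\le\frac1\nu,$$

so $\boldsymbol q_z\in\Delta_{m,\nu}$.

**Property 3.** Each $F_{\boldsymbol c}$ has a period of at most $L^4$ that does not depend on $z$. The non-padding examples thus fall into at most $3L^6$ classes on which every $\boldsymbol q_z$ is constant. Use equations to require constancy on each class, zero mass on the padding, and total mass one. The constraints $0\le q_i\le1/\nu$ then take two inequalities per class.

**Property 1.** For a halfspace $h$, let

$$\chi_{\boldsymbol c}(s)=\tfrac12\big(h(\boldsymbol x_{\boldsymbol c}(s-\zeta))-h(\boldsymbol x_{\boldsymbol c}(s+\zeta))\big)\in\{-1,0,1\}.$$

Then $Z\,\boldsymbol q_z\cdot\boldsymbol u^h=\sum_{\boldsymbol c,s}W_{\boldsymbol c}(s)\chi_{\boldsymbol c}(s)$. A halfspace changes its prediction at most once along a line, so each $\chi_{\boldsymbol c}$ is nonzero for at most one $s$.

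If some $\chi_{\boldsymbol c}$ never equals $1$, then

$$Z\,\boldsymbol q_z\cdot\boldsymbol u^h\le(|\mathcal C|-1)\Gamma+2L^2\le Z\beta_z.$$

Otherwise, each $\boldsymbol c$ has an integer $s(\boldsymbol c)$ with $\chi_{\boldsymbol c}(s(\boldsymbol c))=1$. This forces $\boldsymbol w\cdot\boldsymbol 1_{I_1}>0$, and we rescale $(\boldsymbol w,\theta)$ so that $\boldsymbol w\cdot\boldsymbol 1_{I_1}=1$. Then $|\tau(\boldsymbol c)-s(\boldsymbol c)|\le\zeta$ for every $\boldsymbol c$. Since $\tau$ is affine,

$$\tau(\boldsymbol c_{p,p'})-\tau(\boldsymbol c_p)-p\big(\tau(\boldsymbol c^*_{p,p'})-\tau(\boldsymbol 0)\big)=0.$$

Replacing $\tau$ by $s$ changes the left side by at most $(2+2p)\zeta<1$. The result is an integer, so it is still zero. Hence $s(\boldsymbol c_{p,p'})\equiv s(\boldsymbol c_p)\pmod p$. The vectors $\boldsymbol c_{p,p'}$ and $\boldsymbol c_{p',p}$ are equal, so also $s(\boldsymbol c_{p,p'})\equiv s(\boldsymbol c_{p'})\pmod{p'}$.

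Put $y=\sum_pz_p(s(\boldsymbol c_p))$. The congruences give

$$\sum_{\boldsymbol c}F_{\boldsymbol c}(s(\boldsymbol c))=y^2-\ell y+\frac{\ell^2-1}4=f(y),$$

and therefore

$$\boldsymbol q_z\cdot\boldsymbol u^h=\beta_z-f(y)/Z.\tag{7}$$

Since $y$ is an integer, $f(y)\ge0$. This proves property 1.

**Property 2.** For $h_\kappa$, every $\tau(\boldsymbol c)$ is an integer in $[R]$. So (7) applies with $s(\boldsymbol c)=\tau(\boldsymbol c)$. Moreover, $\tau(\boldsymbol c_p)\equiv\kappa\pmod p$, which gives $y=|z\cap T_\kappa|=|z\cap\Omega_\kappa|$. ∎

### A.4. Proof of Theorem 3.1

Take an $\epsilon$-formulation of size $r$ for the sample of section 4.3. Add to it the equations and inequalities of property 3 in Lemma 4.2. The resulting map $\mathcal L'$ has size at most $r+6L^6$, and all its feasible triples have $\boldsymbol q\in\Delta_{m,\nu}$.

By Definition 3.1, the affine function

$$g_\kappa(\boldsymbol q,\gamma,\boldsymbol\xi)=\gamma+\epsilon-\boldsymbol q\cdot\boldsymbol u^{h_\kappa}$$

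is nonnegative on the feasible set. By Definition 3.1 and property 1, each $z$ has a feasible triple $\boldsymbol v_z=(\boldsymbol q_z,\gamma_z,\boldsymbol\xi_z)$ with $\gamma_z\le\beta_z+\epsilon$.

We claim that there are $Y_\kappa\succeq0$ and $\rho_\kappa\ge0$ such that

$$g_\kappa(\boldsymbol v)=\mathrm{Tr}(Y_\kappa\mathcal L'(\boldsymbol v))+\rho_\kappa\quad\text{for all feasible }\boldsymbol v.\tag{8}$$

To see this, let $\boldsymbol v_0$ lie in the relative interior of the feasible set. For each feasible $\boldsymbol v$, the point $\boldsymbol v_0$ is a proper convex combination of $\boldsymbol v$ and a feasible point. Hence $\ker\mathcal L'(\boldsymbol v_0)\subseteq\ker\mathcal L'(\boldsymbol v)$. This inclusion extends to the affine hull of the feasible set.

Restrict the variables to this affine hull and the matrices to the range of $\mathcal L'(\boldsymbol v_0)$. Minimizing $g_\kappa$ is now a strictly feasible SDP with a finite value $\rho_\kappa\ge0$. By strong duality, the dual optimum is attained and equals $\rho_\kappa$, which is (8).

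Define the block diagonal matrices

$$A_\kappa=Z\cdot\mathrm{diag}(Y_\kappa,\ \rho_\kappa,\ 1),\qquad B_z=\mathrm{diag}(\mathcal L'(\boldsymbol v_z),\ 1,\ \beta_z+\epsilon-\gamma_z).$$

Both are positive semidefinite. By (8) and property 2,

$$\mathrm{Tr}(A_\kappa B_z)=f(|z\cap\Omega_\kappa|)+2\epsilon Z\qquad(\kappa\in\mathcal K_0,\ z\subseteq\Omega).$$

Since $\epsilon\le1/\mu$, we have $2\epsilon Z\le36knL^8/\mu\le36k/L\le1/8$. Theorem 4.2 and Lemma 4.1 now give

$$r+6L^6+2\ge\frac{N}{2L\cdot2^{11}\ell^{13}}\ge\frac N{L^4}.$$

By (2), $N/L^4\ge L^7\ge2(6L^6+2)$, so $r\ge N/(2L^4)$. Finally, $\lfloor d/k\rfloor\ge d/(2k)$ and $n\ge\mu/(2L^9)$. Therefore

$$r\ge\frac1{2L^4}\left(\frac{d\mu}{4kL^9}\right)^k\ge\left(\frac{d\mu}{L^{14}}\right)^k\ge\left(\frac{d\mu}{\Lambda^b}\right)^k.$$

The statement about NZDDs follows from Lemma 3.1. ∎

## Appendix B. Construction of the NZDDs

This appendix proves Theorem 3.2. We may assume $m>k$, since otherwise there are only $O(1)$ margin vectors.

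**An NZDD for one sweep.** A *sweep* is a sequence $\boldsymbol u_0,\dots,\boldsymbol u_s\in\{-1,+1\}^m$ in which step $j$ flips one coordinate $i_j$, and no coordinate flips twice. We show that any nonempty subset of a sweep has an NZDD of size $O(m)$ with one path per member.

Take two directed paths $v_0\to\dots\to v_s$ and $v'_0\to\dots\to v'_s$. Label the $j$-th edge of the first by $\{i_j\}$ if coordinate $i_j$ of $\boldsymbol u_s$ is $+1$, and by $\emptyset$ otherwise. Label the second path in the same way using $\boldsymbol u_0$. Join the root to $v_0$ by an edge labeled with the coordinates that are always $+1$, and join $v'_s$ to the leaf by an unlabeled edge.

For each desired $\boldsymbol u_j$, add an unlabeled edge $v_j\to v'_j$. The unique root-to-leaf path through this edge represents $\boldsymbol u_j$. Finally, delete the nodes that lie on no root-to-leaf path.

**Proof of (a).** Fix $k$ features, and view each example as a hyperplane through the origin in the space $\mathbb R^{k+1}$ of pairs $(\boldsymbol w,\theta)$. By slightly increasing $\theta$, every margin vector can be realized by a pair on none of these hyperplanes. We may therefore perturb the hyperplanes so that any $k+1$ normals are linearly independent, without losing a margin vector.

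Each margin vector is then the sign pattern of a full-dimensional pointed cone. This cone has a two-dimensional face, whose relative interior lies on exactly $k-1$ of the hyperplanes. The other hyperplanes meet the plane of this face in distinct lines.

Fix the signs on those $k-1$ hyperplanes and rotate once around the origin of the plane. Each half turn is a sweep, and the given margin vector occurs in one of the two. Thus $2^k\binom dk\binom m{k-1}$ sweeps contain all the margin vectors of $H_k$.

Assign each margin vector to one sweep that contains it. Build the diagram above for each sweep, keeping only the assigned vectors, and merge the roots and the leaves. Each margin vector has exactly one path, and the total size is $O((dm)^k)$.

**Proof of (b).** Let $\Delta=\lfloor\nu\epsilon/2\rfloor$. If $\Delta=0$, then (b) follows from (a). Otherwise, we use the packing lemma ([9]; see [13, Section 5.3]). It states that if a set system on $m$ points has shatter function $O(s^k)$, then any subfamily with pairwise Hamming distances greater than $\Delta$ has $O((m/\Delta)^k)$ members. Halfspaces on $k$ fixed features have such a shatter function.

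For each set of $k$ features, take a maximal such subfamily. Together they contain $O((dm/(\nu\epsilon))^k)$ hypotheses. Every $h\in H_k$ differs from one of them on at most $\Delta$ examples. Under any $\boldsymbol q\in\Delta_{m,\nu}$, the values $\boldsymbol q\cdot\boldsymbol u$ of these two hypotheses differ by at most $2\Delta/\nu\le\epsilon$. The NZDD with one separate path of constant length per chosen hypothesis is therefore $\epsilon$-accurate. ∎
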